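# Knowledge Distillation at the Rate of the Teacher's Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Dao, Kamath, Syrgkanis and Mackey (2021) bound the error of a distilled student by its own complexity plus a teacher term. Under orthogonal loss correction, that term is the fourth power of the teacher's total error. We show that, with several teachers trained on disjoint labels, the total error can be replaced by the bias. Bounded teacher noise enters only through its size in the worst single direction. The result covers general student classes and needs no teacher to be consistent, and a lower bound shows that the resulting rate is unimprovable up to logarithmic factors. For $s$-smooth class probabilities in $d$ dimensions, the earlier teacher term is at best $n^{-4s/(2s+d)}$. We reduce it to $n^{-4s/d}$ when $s<d/4$ and to $1/n$ when $s>d/4$, for every covariate distribution.

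## 1 Introduction

Knowledge distillation (KD) fits a small student model to the class probabilities predicted by a large teacher (Ba & Caruana, 2014; Hinton et al., 2015). Dao et al. (2021) analyzed KD by treating the teacher as an estimate of a nuisance function, the true class probabilities. Their main guarantee (their Thm. 5) uses cross-fitting to remove the complexity of the teacher's class from the student's critical radius. It uses loss correction to reduce the effect of the teacher's error from its square to its fourth power.

That guarantee charges equally for the teacher's bias and for its noise. A teacher that copies the label of a nearby point has almost no bias, but its error is of constant order, so the fourth-power bound says nothing. Yet the student is fitted to many points, and noise that varies from point to point ought to average out. The obstacle is that distillation losses are nonlinear in the teacher's output, so they turn noise into systematic error.

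We remove this obstacle with a loss that is affine in each of several independent teachers. In Sec. 3 we bound the student's error by its critical radius and the fourth power of the teachers' *bias* (Thm. 1). The one-teacher case recovers the Lipschitz form of the earlier theorem. For the two standard KD losses, polylogarithmically many inconsistent teachers suffice (Cor. 3), and each term of the resulting rate is necessary (Thm. 4).

In Sec. 4 we build suitable teachers from the same $n$ observations when the class probabilities are smooth (Thm. 5). The resulting rate is polynomially better than the earlier bound can be for any teacher and any correction (Prop. 6).

**Related work.** For general target classes, the closest results are those of Dao et al. (2021) and Foster & Syrgkanis (2023); see van der Laan (2026) for a recent account. These condition on the fitted nuisance and pay for its total error. Balakrishnan et al. (2023) show, for several functionals, that first-order correction is optimal when only that error is known. Gu et al. (2026) and Hu & Simchi-Levi (2026) obtain finer rates for the scalar coefficient of a partial linear model by separating a learner's approximation and stochastic errors.

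Training nuisance estimates on separate samples, so that only their biases multiply, is due to Newey & Robins (2018). The closest scalar analogue of Thm. 1 is Lemma 1 of McClean et al. (2024), which treats the expected conditional covariance through a product of biases and a spectral radius. Kennedy (2023) and Fisher & Fisher (2023) use such splits for conditional treatment effects, with linear smoothers as the final stage. Koltchinskii & Li (2023) evaluate Taylor expansions of a real-valued functional at independent estimators and measure noise one direction at a time. We borrow both ideas. Chernozhukov & Shi (2026), building on Robins et al. (2008), debias nonlinear regression functionals and fixed-dimensional moment problems with products of linearly projected residuals. Our correction is related to their completion of the square.

What we add is uniform control over a general student class, through its Rademacher critical radius alone, for nonlinear losses and possibly nonlinear teachers. This step rests on the theorem of Bednorz & Latała (2014). Within distillation theory, Menon et al. (2021) discuss teacher bias and variance for losses linear in the class probabilities, and Kaplun et al. (2022) study teachers that behave like samplers.

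## 2 Background

We observe i.i.d. pairs $(X_i,Y_i)$, $i\in[n]$, with one-hot labels $Y_i\in\{e_1,\dots,e_k\}$. Write $p_0(x)=\mathbb E[Y\mid X=x]$ and $p_i=p_0(X_i)$. Unmarked norms are Euclidean or operator norms, and $\|f\|_{2,q}=(\mathbb E\|f(X)\|^q)^{1/q}$. We assume that minimizers exist and that suprema are measurable.

Students $f\in\mathcal F$ take values in a set $\Phi\subset\mathbb R^k$ of $\ell_1$-diameter at most $H$. The target $f_0$ minimizes $L_D(f)=\mathbb E\,\ell(f(X),p_0(X))$ over $\mathcal F$. Throughout we assume

$$L_D(f)-L_D(f_0)\ge\tfrac\sigma2\|f-f_0\|_{2,2}^2\qquad\text{for all }f\in\mathcal F.\tag{1}$$

This holds when $\mathcal F$ is convex and $\ell$ is $\sigma$-strongly convex in its first argument, as Dao et al. assume.

**Distillation losses.** Up to terms free of $\phi$, the standard losses have the form

$$\ell(\phi,\pi)=\Psi(\phi)-\langle\phi,G(\pi)\rangle.\tag{2}$$

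The squared error logit loss (SEL) has $\Psi(\phi)=\|\phi\|^2/2$ and $G(\pi)=\log\pi$. The annealed cross-entropy loss (ACE) has $\Psi(\phi)=\log\sum_ce^{\beta\phi_c}$ and $G_c(\pi)=\beta\pi_c^\beta/\sum_l\pi_l^\beta$, where $\beta>0$. ACE is strongly convex on bounded convex sets of logits that sum to zero.

**The existing guarantee.** The Enhanced KD method of Dao et al. fits a teacher $\hat p$ and a matrix function $\hat\gamma$ out of fold, and minimizes the empirical mean of $\ell(f,\hat p)+(y-\hat p)^\top\hat\gamma f$. Their Thm. 5 bounds $\|\hat f-f_0\|_{2,2}^2$ by a multiple of a squared critical radius plus the average over folds of a teacher term. For losses (2), that term is

$$\mathcal E(\hat p,\hat\gamma)=\|G(p_0)-G(\hat p)-\hat\gamma^\top(\hat p-p_0)\|_{2,2}^2.\tag{3}$$

When $G$ has bounded second derivatives, the orthogonal choice $\hat\gamma^\top=-DG(\hat p)$ makes it $O(\|\hat p-p_0\|_{2,4}^4)$.

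## 3 Distillation with Independent Teachers

A *surrogate* is a function $\Lambda(\phi;u_1,\dots,u_m)$ that is affine in each $u_j\in\mathbb R^k$. Its diagonal $\Lambda(\phi;\pi,\dots,\pi)$ should approximate $\ell(\phi,\pi)$. With $\nabla_j$ the gradient in $u_j$, its *corrected loss* is

$$\tilde\ell(\phi;y,u)=\Lambda(\phi;u)+\sum_{j=1}^m\langle\nabla_j\Lambda(\phi;u),\,y-u_j\rangle.\tag{4}$$

**Multi-teacher KD** proceeds as follows.

1. Using only the covariates, partition $[n]$ into folds $P_1,\dots,P_B$. For each fold $t$, choose disjoint sets $S_0,\dots,S_m$ outside $P_t$, again using only the covariates.
2. From the labels in $S_0$, build a surrogate $\Lambda_i$ for each $i\in P_t$. From the labels in $S_0\cup S_j$, train teacher $j$, and let $T_{ij}$ be its prediction at $X_i$, $i\in P_t$.
3. Return a minimizer $\hat f\in\mathcal F$ of $\frac1n\sum_i\tilde\ell_i(f(X_i);Y_i,T_{i1},\dots,T_{im})$.

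Step 2 may use all the covariates. Each teacher may also use its own independent random seed, which can include external training data. Let $\mathcal A_t$ be the $\sigma$-field generated by the covariates and the labels in $S_0$.

**Technical definitions.** Let $\rho_i$ be the Lipschitz constant on $\Phi$ of
$$\phi\mapsto\ell(\phi,p_i)-\Lambda_i(\phi;p_i,\dots,p_i).$$
It measures the accuracy of the surrogate. Write $\nabla_{jl}\Lambda$ for the matrix of mixed derivatives in $u_j$ and $u_l$.

**Definition 1 (Center).** An array $(\bar T_{ij})$ is a *$\kappa$-center* if, for every $t$ and $j$, the vector $(\bar T_{ij})_{i\in P_t}$ is a function of the inputs of teacher $j$ and, for all $v_i\in\mathbb R^k$,
$$\mathbb E\Big[\exp\Big(\sum_{i\in P_t}\langle v_i,T_{ij}-\bar T_{ij}\rangle\Big)\,\Big|\,\mathcal A_t\Big]\le\exp\Big(\frac{\kappa^2}2\sum_{i\in P_t}\|v_i\|^2\Big).$$

A center may depend on the unknown distribution, and the algorithm never uses it. The main example is $\bar T_{ij}=\mathbb E[T_{ij}\mid\mathcal A_t]$, for which $\bar T_{ij}-p_i$ is the teacher's bias. Since $\kappa$ concerns one direction at a time, it can be $O(1)$ even when every prediction has constant variance. The choice $\bar T=T$ is always a $0$-center.

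**Critical radius.** Let $\epsilon_i$ be independent and uniform on $\{\pm1\}^k$, and set
$$\mathcal R(\delta)=\mathbb E\sup\Big\{\Big|\frac1n\sum_i\langle\epsilon_i,h(X_i)\rangle\Big|:\ h=a(f-f_0),\ f\in\mathcal F,\ a\in[0,1],\ \|h\|_{2,2}\le\delta\Big\}.$$
Fix any $\delta_n\ge H/\sqrt n$ with $\mathcal R(\delta_n)\le\delta_n^2/H$. This radius does not involve the teachers.

**Theorem 1 (Multi-teacher KD analysis).** *Let $\bar T$ be any $\kappa$-center. Suppose that the following hold almost surely.*

- *All $p_i$, $T_{ij}$ and $\bar T_{ij}$ lie in a convex set $\mathcal U$, and $T_{ij},\bar T_{ij}$ are within distance $\omega$ of $p_i$.*
- *The maps $\ell(\cdot,p_i)$, $\nabla_j\Lambda_i(\cdot\,;u)$ and $\nabla_{jl}\Lambda_i(\cdot\,;u)$ are $L$-Lipschitz on $\Phi$ for all $u\in\mathcal U^m$.*

*Put $K=kBm^2L(1+\omega^2+\omega\kappa)$ and $\delta_{n,\zeta}=\delta_n+H\sqrt{\log(c_0Bm/\zeta)/n}$. Then, with probability at least $1-\zeta$,*
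$$\|\hat f-f_0\|_{2,2}^2\le C\Big(1+\frac K{\sigma H}\Big)^2\delta_{n,\zeta}^2+\frac C{\sigma^2n}\sum_{i=1}^n\Big(\rho_i^2+L^2m(m-1)^2\sum_{j=1}^m\|\bar T_{ij}-p_i\|^4\Big),$$
*where $c_0$ and $C$ are universal. The bound also holds with expectations on both sides and $\zeta=1/2$.*

The proof is in App. A. Two special cases show how it relates to the earlier theorem.

First, take $m=1$ and $\Lambda_i(\phi;u)=\ell(\phi,\hat p(X_i))+(u-\hat p(X_i))^\top\hat\gamma(X_i)\phi$. Multi-teacher KD is then exactly Enhanced KD. For losses (2) and fixed equal folds, $\mathbb E\frac1n\sum_i\rho_i^2$ is at most the average expected value of (3). For fixed $k$ and $B$ this recovers, in expectation, the version of Thm. 5 of Dao et al. for Lipschitz losses that is described in their footnote.

Second, for any $m$, expand $G$ around a pilot prediction $\hat p_i$ trained on $S_0$:

$$\Lambda_i(\phi;u)=\Psi(\phi)-\Big\langle\phi,\ \sum_{a=0}^m\frac1{a!}D^aG(\hat p_i)[u_1-\hat p_i,\dots,u_a-\hat p_i]\Big\rangle.\tag{5}$$

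For smooth $G$ this has $\rho_i=O(\|\hat p_i-p_i\|^{m+1})$. The center $\bar T=T$ gives the usual fourth-power bound. The conditional mean gives, for the same estimator, a bound in terms of the bias.

The next lemma, proved in App. B, controls $\kappa$ without assuming that the teacher is linear or accurate.

**Lemma 2 (Stable teachers).** *The conditional mean is a $\kappa$-center if every teacher satisfies one of the following.*

*(a) The teacher is deterministic, and changing label $a\in S_j$ moves prediction $i$ by at most $W_{ia}$, for an $\mathcal A_t$-measurable matrix with $\|W\|\le2\kappa$.*

*(b) The teacher is trained on the targets $Y_a+Z_a$, $a\in S_j$, with $Z_a$ independent standard Gaussian vectors. Given $\mathcal A_t$, its prediction vector is a $(\kappa/\sqrt2)$-Lipschitz function of the target vector.*

**Inconsistent teachers.** For SEL and ACE, the pilot can be dispensed with. Call teachers *$(b,\omega,\kappa)$-regular* if their predictions lie in $[0,1]^k$ and within $\omega$ of $p_i$, their conditional means $\bar T$ form a $\kappa$-center, and $\mathbb E\frac1n\sum_i\|\bar T_{ij}-p_i\|^4\le b^4$ for each $j$.

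**Corollary 3 (Distillation without a consistent teacher).** *Fix $k,B,\sigma,\Phi$ and $p_{\min}>0$, and suppose every entry of $p_0$ is at least $p_{\min}$. There is a data-independent surrogate, with $m=O(\log n)$ for SEL and $m=O(\log^4n)$ for ACE with fixed $\beta$, such that all $(b,\omega,\kappa)$-regular teachers give*

$$\mathbb E\|\hat f-f_0\|_{2,2}^2\le\operatorname{polylog}(n)\Big(\delta_n^2+b^4+\min\{\omega^2\kappa^2\delta_n^2,\ \omega^4\}\Big).\tag{6}$$

The proof is in App. B. The estimator does not need to know $b$, $\omega$ or $\kappa$.

As an example, consider *sampling teachers*, whose predictions are independent one-hot draws from $p_i$. Their mean squared error stays bounded away from zero. They have $b=0$ and $\kappa\le1$, so the student attains $\delta_n^2$ up to logarithms.

**Limits of multi-teacher KD.** For lower bounds we take SEL, $k=2$ and $p_{\min}=1/4$. Let $\mathcal F_D$ consist of the functions with values in $[\log p_{\min},0]^2$ that are constant on each of $D$ congruent cubes partitioning $[0,1]^d$. This class has $\mathcal R(\delta)\le\delta\sqrt{2D/n}$, so we may take $\delta_n^2=O(D/n)$ under every covariate distribution.

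**Theorem 4 (Impact of teacher bias and noise).** *Take $\mathcal F=\mathcal F_D$ with $d=1$ and $D\le n$. Consider any estimator that sees the sample and the predictions of $m$ externally trained teachers (so $B=1$ and the sets $S_j$ are empty). There are universal constants $c,C>0$ for which the following hold.*

*(a) Let $0\le b\le\omega\le1/2$ and $\kappa\ge0$. For some distribution and some $(b,\omega,\kappa)$-regular teachers,*
$$\mathbb E\|\hat f-f_0\|_{2,2}^2\ge c\Big(\frac Dn+b^4+\frac1{m^4}\min\Big\{\omega^2\kappa^2\frac Dn,\ \omega^4\Big\}\Big).$$

*(b) With sampling teachers, some distribution has $\mathbb E\|\hat f-f_0\|_{2,2}^2\ge e^{-Cm}$.*

The proof is in App. C. Part (a) matches (6) up to logarithms, jointly in $n,D,b,\omega$ and $\kappa$. In particular, unbiasedness alone is not enough, and the dependence on $\kappa$ is necessary. Part (b) shows that polynomial rates require order $\log n$ teachers, which is the number that Cor. 3 uses for SEL.

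## 4 Constructing Teachers with Small Bias

We now train the teachers on the sample itself. Let $\mathcal H_s$ be the set of class probability functions on $[0,1]^d$ with entries at least $p_{\min}$ that satisfy the following Hölder condition. For every $x$ there is a polynomial map $Q_x$ of degree less than $s$ with
$$\|p_0(x')-Q_x(x')\|\le\Gamma\|x'-x\|_\infty^s\qquad\text{for all }x'.$$

**Theorem 5 (Smooth class probabilities).** *Let the loss have the form (2), with $\Psi$ Lipschitz on $\Phi$ and $G$ infinitely differentiable on a neighborhood of $[p_{\min},1]^k$. This includes SEL and ACE. There are folds, surrogates and $m=O(1)$ teachers, built from the sample without reference to $\mathcal F$, such that for every $p_0\in\mathcal H_s$, every covariate distribution and every $\mathcal F$ satisfying (1),*
$$\mathbb E\|\hat f-f_0\|_{2,2}^2\le C\delta_n^2+C\begin{cases}n^{-4s/d},&s<d/4,\\ n^{-1}\log(2n),&s=d/4,\\ n^{-1},&s>d/4.\end{cases}$$
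*The constant depends only on $s,d,k,\Gamma,p_{\min},\sigma,\Phi$ and the loss.*

The construction, in App. D, predicts at each point from a bounded number of nearby labels and uses each label a bounded number of times. This makes $\kappa=O(1)$ for every configuration of covariates, so no density assumption is needed. When $s\le1$, each teacher copies a single label.

The next result, proved in App. E, compares this rate with the earlier bound and with all estimators.

**Proposition 6 (Limits under smoothness).** *Take SEL, $k=2$, $p_{\min}=1/4$ and $X$ uniform on $[0,1]^d$. There is $c=c(s,d,\Gamma)>0$ for which the following hold.*

*(a) Any $\hat p$ and $\hat\gamma$ computed from at most $n$ observations satisfy*
$$\sup_{p_0\in\mathcal H_s}\mathbb E\,\mathcal E(\hat p,\hat\gamma)\ge c\,n^{-4s/(2s+d)}.$$

*(b) If $s<d/4$ and $\mathcal F=\mathcal F_D$ with $D\le n^{1-4s/d}$, every estimator satisfies*
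$$\sup_{p_0\in\mathcal H_s}\mathbb E\|\hat f-f_0\|_{2,2}^2\ge c\,\frac Dn\Big(\frac{n^{1-4s/d}}D\Big)^{d/(4s+d)}.$$

By (a), the bound of Dao et al. can certify the rate $1/n$ only when $s\ge d/2$, whereas Thm. 5 needs only $s>d/4$. Their Prop. 3 takes $s=2$ and a constant student and obtains $O(n^{-4/(4+d)})$. On the cube, Thm. 5 gives $O(1/n)$ for $d\le7$ and $O(n^{-8/d})$ for $d\ge9$.

Part (b) and Thm. 5 give a threshold with no logarithmic gap. For $s<d/4$, the rate $O(D/n)$ is attainable for $\mathcal F_D$ if and only if $D=\Omega(n^{1-4s/d})$. Kennedy et al. (2024) found an analogous threshold for pointwise estimation of treatment effects.

## 5 Conclusion

With independent stable teachers, a student pays for the teachers' bias and for its own complexity, even if no teacher is accurate. Three limitations remain. The constants deteriorate with many classes or small class probabilities. Splitting labels among teachers can increase their bias, a cost that Thm. 5 includes but that must be assessed for other teacher families. Finally, our minimax lower bounds concern histogram students, and we do not claim optimality for each individual student class.

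## A Proof of Thm. 1: Multi-teacher KD analysis

In this appendix $C$ denotes universal constants and $\tau\ge1$. For bounded $V\subset\mathbb R^N$, let $\mathfrak b(V)=\mathbb E\sup_{v\in V}\langle\epsilon,v\rangle$ with independent signs $\epsilon$, and let $\mathfrak g(V)$ be its Gaussian analogue. Call $\xi$ *$\kappa$-sub-Gaussian* if $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\kappa^2\|v\|^2/2}$ for all $v$. We use four published results.

- **Talagrand's inequality** (Boucheron et al., 2013, Ch. 12). If $|g|\le M$ and $\mathbb Eg^2\le v^2$ on a class, then $S=\sup_g|(\mathbb E_n-\mathbb E)g|$ satisfies $\|S\|_{L^\tau}\le C(\mathbb ES+v\sqrt{\tau/n}+M\tau/n)$.
- **Vector contraction** (Maurer, 2016). For real-valued $L'$-Lipschitz functions $h_i$, the set $V=\{(h_i(f(x_i)))_i\}_f$ satisfies $\mathfrak b(V)\le\sqrt2L'\,\mathbb E\sup_f\sum_i\langle\epsilon_i,f(x_i)\rangle$.
- **The Bernoulli theorem** (Bednorz & Latała, 2014, Thm. 1.1). There are sets with $V\subset V'+V''$, $\sup_{v\in V'}\|v\|_1\le C\mathfrak b(V)$ and $\mathfrak g(V'')\le C\mathfrak b(V)$.
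- **Sudakov minoration and majorizing measures** (Vershynin, 2018, Secs. 7.4, 8.5, 8.6). The set $V$ is covered by at most $e^\tau$ balls of radius $C\mathfrak g(V)/\sqrt\tau$. If $\xi$ is $\kappa$-sub-Gaussian, then $\sup_{v,w\in V}\langle\xi,v-w\rangle\le C\kappa(\mathfrak g(V)+\sqrt\tau\operatorname{diam}V)$ with probability at least $1-2e^{-\tau}$.

The last two results let us compare dependent noise with independent signs.

**Lemma 7 (Noise comparison).** *If $\xi$ is $\kappa$-sub-Gaussian and $\|\xi\|_\infty\le M$, then with probability at least $1-3e^{-\tau}$,*
$$\sup_{v\in V}\langle\xi,v\rangle\le C(M+\kappa)\mathfrak b(V)+2\kappa\sqrt\tau\sup_{v\in V}\|v\|.$$

**Proof.** Write each $v=v'+v''$ as in the Bernoulli theorem. By Sudakov minoration, $V$ splits into at most $e^\tau$ parts, on each of which the vectors $v''$ have diameter at most $C\mathfrak b(V)/\sqrt\tau$. Choose $v_*$ in a part. For $v$ in that part,
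$$\langle\xi,v\rangle=\langle\xi,v_*\rangle+\langle\xi,v'-v_*'\rangle+\langle\xi,v''-v_*''\rangle.$$
The first term is at most $2\kappa\sqrt\tau\|v_*\|$, except with probability $e^{-2\tau}$. The second is at most $CM\mathfrak b(V)$. The third is at most $C\kappa\mathfrak b(V)$ throughout the part, except with probability $2e^{-2\tau}$. Take a union bound over the parts. ∎

**Decomposing the loss.** Let $u^{(j)}=(\bar T_{i1},\dots,\bar T_{ij},T_{i,j+1},\dots,T_{im})$ for $0\le j\le m$. The function $\tilde\ell_i(\phi;p_i,u)$ is affine in $u_j$, with gradient $\sum_{l\ne j}\nabla_{jl}\Lambda_i(\phi;u)(p_i-u_l)$. Replace $Y_i$ by $p_i$, and then each $T_{ij}$ by $\bar T_{ij}$ in turn. This gives the exact identity

$$\tilde\ell_i(\phi;Y_i,u^{(0)})=\ell(\phi,p_i)+\sum_{j=0}^m\langle\xi_{ij},g_{ij}(\phi)\rangle+R_i(\phi),\tag{7}$$

where $R_i(\phi)=\tilde\ell_i(\phi;p_i,u^{(m)})-\ell(\phi,p_i)$ and
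$$\begin{aligned}\xi_{i0}&=Y_i-p_i,& g_{i0}(\phi)&=\sum_l\nabla_l\Lambda_i(\phi;u^{(0)}),\\ \xi_{ij}&=T_{ij}-\bar T_{ij},& g_{ij}(\phi)&=\sum_{l\ne j}\nabla_{jl}\Lambda_i(\phi;u^{(j)})(p_i-u_l^{(j)})\quad(j\ge1).\end{aligned}$$
The map $g_{i0}$ is $mL$-Lipschitz. For $j\ge1$, the map $g_{ij}$ is $mL\omega$-Lipschitz. It does not depend on teacher $j$, because $\nabla_{jl}\Lambda_i$ does not depend on $u_j$.

Next, $\tilde\ell_i(\phi;p_i,u^{(m)})$ is the first-order Taylor approximation of $\Lambda_i(\phi;p_i,\dots,p_i)$ around $u^{(m)}$. Put $b_{ij}=\|\bar T_{ij}-p_i\|$. The integral form of the remainder shows that $R_i$ is Lipschitz with constant
$$\eta_i=\rho_i+\frac L2\sum_{j\ne l}b_{ij}b_{il}.$$
By Cauchy–Schwarz, $\eta_i^2\le2\rho_i^2+L^2m(m-1)^2\sum_jb_{ij}^4$. Set $\bar\eta^2=\frac1n\sum_i\eta_i^2$.

**Controlling the covariates.** Fix $r\ge\max\{\delta_n,H\sqrt{\tau/n}\}$. Let $\mathcal F(r)=\{f\in\mathcal F:\|f-f_0\|_{2,2}\le r\}$ and $w=r(\delta_n/H+\sqrt{\tau/n})$. Since $\mathcal R(\delta)/\delta$ is nonincreasing,
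$$\mathcal R(r)+r\sqrt{\tau/n}+H\tau/n\le2w\qquad\text{and}\qquad Hw\le2r^2.$$

Apply Talagrand's inequality to the three classes, indexed by $f\in\mathcal F(r)$,
$$\langle\epsilon,(f-f_0)(x)\rangle,\qquad\|(f-f_0)(x)\|^2,\qquad\ell(f(x),p_0(x))-\ell(f_0(x),p_0(x)).$$
Their parameters $(M,v)$ are $(H,r)$, $(H^2,Hr)$ and $(LH,Lr)$. By symmetrization and contraction, their expected suprema are at most $\mathcal R(r)$, $CH\mathcal R(r)$ and $CL\mathcal R(r)$. For the first class, averaging over the signs does not increase the $L^\tau$ norm. Markov's inequality therefore gives an event, determined by the covariates and of probability at least $1-3e^{-\tau}$, on which

$$\begin{gathered}\mathbb E_\epsilon\sup_{\mathcal F(r)}\frac1n\sum_i\langle\epsilon_i,(f-f_0)(X_i)\rangle\le Cw,\qquad\sup_{\mathcal F(r)}\frac1n\sum_i\|(f-f_0)(X_i)\|^2\le Cr^2,\\ \sup_{\mathcal F(r)}\big|(\mathbb E_n-\mathbb E)[\ell(f,p_0)-\ell(f_0,p_0)]\big|\le CLw.\end{gathered}\tag{8}$$

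**Controlling the noise.** Fix $t$ and $j\in\{0,\dots,m\}$. Condition on $\mathcal A_t$ and on the labels and seeds of all teachers $l\ne j$ for this fold. The maps $g_{ij}$, $i\in P_t$, are then fixed. The sets $P_t,S_0,\dots,S_m$ are disjoint and determined by the covariates, so $(\xi_{ij})_{i\in P_t}$ keeps its conditional law given $\mathcal A_t$. Let
$$V=\big\{\big(g_{ij}(f(X_i))-g_{ij}(f_0(X_i))\big)_{i\in P_t}:f\in\mathcal F(r)\big\},$$
and let $L'$ be the Lipschitz bound for the $g_{ij}$.

On (8), every $v\in V$ has $\|v\|\le CL'r\sqrt n$. Applying contraction to each of the $k$ output coordinates gives $\mathfrak b(V)\le CkL'nw$. Here we used that dropping the indices outside $P_t$ cannot increase a Rademacher average.

Apply Lemma 7 to $(-\xi_{ij})_{i\in P_t}$. For $j=0$, Hoeffding's lemma lets us take $M=1$ and sub-Gaussian constant $1$, with $L'=mL$. For $j\ge1$ we take $M=2\omega$ and sub-Gaussian constant $\kappa$, with $L'=mL\omega$. Sum over $t$ and $j$. With probability at least $1-CBme^{-\tau}$, both (8) and

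$$-\frac1n\sum_{i=1}^n\sum_{j=0}^m\big\langle\xi_{ij},\,g_{ij}(f(X_i))-g_{ij}(f_0(X_i))\big\rangle\le CKw\qquad\text{for all }f\in\mathcal F(r)\tag{9}$$

hold.

**Localizing.** The empirical corrected loss of $\hat f$ is at most that of $f_0$. If $\hat f\in\mathcal F(r)$, then (1), (7), (8), (9) and Cauchy–Schwarz give

$$\tfrac\sigma2\|\hat f-f_0\|_{2,2}^2\le CKw+Cr\bar\eta.\tag{10}$$

For $a=0,1,\dots$, take $\tau_a=\log(c_0Bm/\zeta)+a$ and $r_a=2^a(1+K/(\sigma H))\delta_{n,\zeta}$. These pairs are admissible. For large enough $c_0$, all the corresponding events hold together with probability at least $1-\zeta$. Moreover, $Kw_a\le\sigma r_ar_0\sqrt{1+a}$.

If $\|\hat f-f_0\|_{2,2}\le r_0$, we are done. Otherwise $r_a/2<\|\hat f-f_0\|_{2,2}\le r_a$ for some $a\ge1$, and (10) yields
$$2^ar_0\le Cr_0\sqrt{1+a}+C\bar\eta/\sigma.$$
Thus either $a$ is bounded by a universal constant or $r_a\le2C\bar\eta/\sigma$. This proves the high-probability bound. Neither $\hat f$ nor $\bar\eta$ depends on $\zeta$, so integrating the tail gives the bound in expectation. ∎

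## B Proofs of Lemma 2 and Cor. 3: Stable and inconsistent teachers

**Proof of Lemma 2.** Let $F=\sum_{i\in P_t}\langle v_i,T_{ij}\rangle$ and condition on $\mathcal A_t$.

In case (a), $F$ has bounded differences $c_a=\sum_iW_{ia}\|v_i\|$, with $\sum_ac_a^2\le4\kappa^2\|v\|^2$. McDiarmid's bound $\mathbb Ee^{F-\mathbb EF}\le\exp(\sum_ac_a^2/8)$ gives the claim.

In case (b), the Hessian of the negative log density of $Y_a+Z_a$ is $I-\operatorname{Cov}(Y_a\mid Y_a+Z_a)$. Any one-hot vector has covariance at most $I/2$, so the target vector is $\frac12$-strongly log-concave. For such a law, the Bakry–Émery criterion and Herbst's argument give $\mathbb Ee^{F-\mathbb EF}\le e^{\operatorname{Lip}(F)^2}$ (Ledoux, 2001, Ch. 5). Finally, $\operatorname{Lip}(F)^2\le\kappa^2\|v\|^2/2$. ∎

**Proof of Cor. 3.** Let $M=\lceil C\log(2n)\rceil$ with $C$ large. We construct a map $\tilde G(u_1,\dots,u_m)$, affine in each argument, with two properties. It is bounded by $O(M)$ on $[0,1]^{km}$, and its diagonal is within $O(1/n)$ of $G$ on $[p_{\min},1]^k$.

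For SEL, take $m=M$ and
$$\tilde G_c(u)=-\sum_{a=1}^M\frac1a\prod_{j=1}^a(1-u_{jc}).$$
The diagonal is the truncated series for $\log\pi_c$, with error at most $(1-p_{\min})^M/p_{\min}$.

For ACE, let $N=\lceil\beta\rceil$. The binomial series gives $x^{\beta/N}=1-\sum_{a\ge1}\alpha_a(1-x)^a$, with $\alpha_a\ge0$ and $\sum_a\alpha_a=1$. Hence
$$Q(x)=\Big(1-\sum_{a=1}^M\alpha_a(1-x)^a\Big)^N$$
lies in $[x^\beta,1]$ and is within $N(1-p_{\min})^M$ of $x^\beta$ on $[p_{\min},1]$. By the geometric series,
$$\frac\beta k\,Q(\pi_c)\sum_{a=0}^{M-1}\Big(1-\frac1k\sum_lQ(\pi_l)\Big)^a$$
is within $O((1-p_{\min})^M+(1-p_{\min}^\beta)^M)$ of $G_c(\pi)$. Write every power as a product, and give each occurrence of $\pi$ its own argument $u_j$. This uses $O(M^4)$ arguments and is affine in each. Every copy of $Q$ still lies in $[0,1]$, so the result is bounded by $\beta M$.

Set $\Lambda=\Psi(\phi)-\langle\phi,\tilde G(u)\rangle$ and $\mathcal U=[0,1]^k$. A first or mixed second partial derivative of $\tilde G$ is a signed sum of two or four of its values on the cube. Hence $L=O(M)$ and $\rho_i=O(1/n)$. We may assume $\omega\le\sqrt k$.

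Up to logarithms, Thm. 1 with the conditional mean as center gives $(1+\omega^2\kappa^2)\delta_n^2+b^4$. With $\bar T=T$ it gives $\delta_n^2+\omega^4$. The smaller of the two yields (6). ∎

## C Proof of Thm. 4: Impact of teacher bias and noise

Write $p_0=(1+\theta,1-\theta)/2$ with $|\theta|\le1/2$. On each of the $D$ cells, the first coordinate of $f_0$ is the conditional mean of $\log(1+\theta)$, minus $\log2$. For (a), it suffices to prove each of the three terms separately.

**The term $D/n$.** Let $\theta=\pm1/2$ on the two halves of each cell, and let the teachers be exact. Give the halves masses $(1\pm\alpha)/(2D)$, spread uniformly, in an order that is unknown for each cell. Take $\alpha=c\sqrt{D/n}$. Reversing one order gives an $n$-sample Kullback–Leibler divergence of $O(c^2)$ and moves $f_0$ by order $\alpha$ on that cell. Assouad's lemma gives risk $\Omega(\alpha^2)$.

**Random signs.** In the remaining constructions $X$ is uniform. Divide $[0,1]$ into $N$ equal intervals that refine all cells and blocks used below. Let $\varsigma(x)$ take an independent fair sign on each interval.

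As $N\to\infty$, the probability that two covariates share an interval tends to zero. The average of $\log(1+\lambda\varsigma)$ over any block tends in $L^2$ to $\frac12\log(1-\lambda^2)\le-\lambda^2/2$. Clipping lets us assume the estimator is bounded. We may therefore compute Bayes risks with these limiting averages and with independent signs at the covariates, at a cost that vanishes as $N\to\infty$.

**The term $b^4$.** Let $\theta=Ab\varsigma$, with $A$ a fair bit, and let all teachers predict $(1/2,1/2)$. These teachers are $(b,\omega,\kappa)$-regular. The observations are independent of $A$, while $A$ moves the target by at least $b^2/2$. The Bayes risk is at least $b^4/16$.

**The noise term.** Assume $\omega,\kappa>0$. Put $Q=\kappa^2/\omega^2$, and divide each cell into $J=\lceil2n/(DQ)\rceil$ equal blocks. Call a block *light* if it contains at most $Q$ covariates. By Markov's inequality, each block is light with probability at least $1/2$. Give each block its own fair bit $A$, and set $\theta=A\lambda\varsigma$ there, with $\lambda=\omega/(2m)$.

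The teachers are exact on blocks that are not light. On each light block, each teacher tosses one independent coin. With probability $1/(2m)$ it reports $2m\theta$ in place of $\theta$ throughout the block, and otherwise it reports $0$.

These teachers are unbiased and have error at most $\omega$. A light block contributes to $\sum_i\langle v_i,T_{ij}-p_i\rangle$ an independent centered variable whose range has length at most $\omega\sqrt Q\,\|v_{\rm block}\|$. By Hoeffding's lemma the teachers are $(0,\omega,\kappa)$-regular.

Consider the event that a given block is light and all reports on it are $0$. Given covariates for which the block is light, this event has probability $1$ if $A=0$, and at least $(1-\frac1{2m})^m\ge\frac12$ if $A=1$. Its total probability is therefore at least $1/4$. On this event the labels in the block are fair coins under both values of $A$, so the posterior probability of $A=1$ lies in $[1/3,1/2]$.

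The bits of different blocks are independent under the posterior. Each bit moves its cell's target by at least $\lambda^2/(2J)$. Summing the posterior variances over the $J$ blocks of a cell shows that the Bayes risk is
$$\Omega(\lambda^4/J)=\Omega\big(m^{-4}\omega^4\min\{1,DQ/n\}\big).$$
This completes (a).

**Part (b).** Put $r=m+2$ and $x_a=\frac14+\frac a{2r}$ for $0\le a\le r$. Let $\nu_0$ and $\nu_1$ give $x_a$ mass $2^{1-r}\binom ra$ for even and odd $a$, respectively. Their difference is a multiple of an $r$th finite difference, so their first $m+1$ moments agree. The mean value theorem for finite differences gives
$$\Big|\int\log x\,d(\nu_1-\nu_0)\Big|\ge2^{1-r}(2r)^{-r}(r-1)!\ge e^{-Cm}.$$

Draw a fair bit $A$, and draw the first coordinate of $p_0$ independently from $\nu_A$ on each of the $N$ intervals. At each covariate the estimator sees $m+1$ Bernoulli draws, whose joint law depends only on the matched moments. As $N\to\infty$, the observations become independent of $A$, while the two targets remain $e^{-Cm}$ apart. Enlarging $C$ gives the claim. ∎

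## D Proof of Thm. 5: Smooth class probabilities

Fix $m\ge1$ such that $r=2m+2$ satisfies $r\min\{s,1/2\}>d+1$, and let $B=m+2$. Let $\psi(x)\in\mathbb R^q$ list the monomials of degree less than $s$.

**Spanners.** Every nonempty finite collection of points contains a *spanner*. This is a set of at most $q$ points whose $\psi$-vectors represent the $\psi$-vector of every point in the collection with coefficients in $[-1,1]$. To find one, choose among the vectors a basis of their span with maximal volume, and apply Cramer's rule (Awerbuch & Kleinberg, 2008).

Given points and positive integers $N_0,N_1,\dots$, run the following procedure. For $l=0,1,\dots$, visit each of the $2^{ld}$ dyadic cubes of side $2^{-l}$. In each cube, $N_l$ times in succession, remove a spanner of the points that remain there, if any do. Call the removed sets the cube's *layers*. The procedure terminates, because every level removes a point until none are left.

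Let $l_i$ be the level at which point $i$ is removed. At most $qN_l2^{ld}$ points have level $l$. If $l_i\ge1$, then point $i$ was still present when each layer of its parent cube was chosen. Each such layer therefore supplies weights $w_a\in[-1,1]$ with $\sum_aw_a\psi(X_a)=\psi(X_i)$. These weights reproduce the polynomial $Q_{X_i}$, so

$$\Big\|\sum_aw_ap_a-p_i\Big\|\le q\Gamma\,2^{-s(l_i-1)}.\tag{11}$$

**Folds and teachers.** Run the procedure on all covariates with $N_l=B$. Let $P_c$ be the union of the $c$th layers of all cubes. Let row $i$ of the matrix $W^c$ hold the weights from the $c$th layer of the parent cube of $i$, and set this row to zero if $l_i=0$.

Each row of $W^c$ has at most $q$ nonzero entries. A point is used only by points removed in the children of its cube, so each column has at most $2^dqB$ nonzero entries. By the Schur test, the matrix $(|W^c_{ia}|)$ has norm at most $q\sqrt{2^dB}$.

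For fold $t$, with indices taken modulo $B$, set $S_0=P_{t+m+1}$, $S_j=P_{t+j}$ and
$$T_{ij}=\sum_aW^{t+j}_{ia}Y_a\in[-q,q]^k\qquad(1\le j\le m).$$
By Lemma 2(a), the conditional mean $\bar T$ is an $O(1)$-center. By (11), $\|\bar T_{ij}-p_i\|\le C2^{-sl_i}$, and this also holds when $l_i=0$.

At most $2qB2^{ld}$ points have level at most $l$. The $a$th point removed therefore has $2^{-l_i}\le Ca^{-1/d}$. For every configuration of covariates,

$$\sum_i\|\bar T_{ij}-p_i\|^4\le C\sum_{a=1}^na^{-4s/d}.\tag{12}$$

**The pilot.** Run the procedure again within each fold $P_c$, now with $N_l=2^l$. For a point $a$ of level $l\ge1$ in this run, let $\check p_a$ be the average of the weighted label sums from the $2^{l-1}$ layers of its parent cube. At level $0$, put $\check p_a=0$.

The layers are disjoint. Given the covariates, $\check p_a$ is thus an average of $2^{l-1}$ independent bounded vectors. Hoeffding's inequality and (11) give
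$$\mathbb E\big[\|\check p_a-p_a\|^r\mid X_{1:n}\big]\le C2^{-lr\min\{s,1/2\}}.$$
At most $q2^{l(d+1)}$ points have level $l$. By the choice of $r$, it follows that $\mathbb E\sum_a\|\check p_a-p_a\|^r\le C$.

For $i\in P_t$, let $\hat p_i$ be the projection of $\sum_aW^{t+m+1}_{ia}\check p_a$ onto $[p_{\min},1]^k$. It uses only labels in $S_0$, and projection does not increase the distance to $p_i$. The row and column bounds on $W^c$, together with (11) and $rs>d$, give

$$\mathbb E\sum_i\|\hat p_i-p_i\|^r\le C\sum_{a=1}^na^{-rs/d}+C\,\mathbb E\sum_a\|\check p_a-p_a\|^r\le C.\tag{13}$$

**Applying Thm. 1.** Use the surrogate (5) and $\mathcal U=[-q,q]^k$. The constants $L,\omega,\kappa,m$ and $B$ are all bounded. Taylor's theorem and (13) give $\mathbb E\frac1n\sum_i\rho_i^2\le C/n$. With (12), Thm. 1 yields
$$\mathbb E\|\hat f-f_0\|_{2,2}^2\le C\delta_n^2+\frac Cn\sum_{a=1}^na^{-4s/d}.$$
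Evaluating the sum gives the three cases. ∎

## E Proof of Prop. 6: Limits under smoothness

Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^d$, with $|\varphi|\le1$ and odd under $x_1\mapsto1-x_1$. Divide $[0,1]^d$ into $N$ congruent cubes, and let $\varphi_a$ be $\varphi$ translated and dilated to cube $a$. Put $\lambda=c_1N^{-s/d}$ and
$$p_0=(1+\theta,1-\theta)/2,\qquad\theta=\lambda\sum_az_a\varphi_a,\qquad z_a\in\{-1,0,1\}.$$
For small enough $c_1$, all these functions lie in $\mathcal H_s$.

**Part (a).** Take $N=\lceil n^{1/(2s+d)}\rceil^d$, and let the $z_a$ be independent and uniform. Fix $a$ and all the other coordinates. The laws of the data under $z_a=\pm1$ have Kullback–Leibler divergence at most $n\lambda^2/N\le c_1^2$ from the law under $z_a=0$. For small $c_1$, Pinsker's inequality shows that the three laws share a common part of mass at least $1/2$.

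Fix the data and a point $x$ in cube $a$. The first coordinate of the vector in (3) equals $\log(1+\theta(x))$ minus an affine function of $\theta(x)$. Its three possible values $R_{-1},R_0,R_1$ therefore satisfy
$$R_1+R_{-1}-2R_0=\log(1-\lambda^2\varphi_a(x)^2).$$
Hence $R_{-1}^2+R_0^2+R_1^2\ge\lambda^4\varphi_a(x)^4/6$. Integrate over the common part and over $x$, and sum over $a$. The prior mean of $\mathbb E\,\mathcal E(\hat p,\hat\gamma)$ is at least $\lambda^4\int\varphi^4/36$, which has order $n^{-4s/(2s+d)}$.

**Part (b).** We apply Ingster's second-moment argument within each cell. Let $N_*=(n^2/D)^{d/(4s+d)}$. The assumption on $D$ gives $N_*\ge n\ge D$. Split each cell into $J=\lceil(N_*/D)^{1/d}\rceil^d$ cubes, so that $N=DJ\in[N_*,2^dN_*]$.

Give each cell an independent fair bit $A$, and put $z_a=A\varsigma_a$ within it, with independent fair signs $\varsigma_a$. Let $v=\int\varphi^2\le1$. By the oddness of $\varphi$, the cell mean of $\log(1+\theta)$ equals $\frac A2\int\log(1-\lambda^2\varphi^2)$. The bit thus moves the target by at least $v\lambda^2/2$.

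Given the covariates, different cells are independent. Let $\chi^2$ be the conditional chi-squared divergence of the labels in one cell under $A=1$ from those under $A=0$. With $\varsigma'$ an independent copy of $\varsigma$, averaging over the covariates gives
$$1+\mathbb E\chi^2=\mathbb E\Big(1+\frac{v\lambda^2}N\sum_{a=1}^J\varsigma_a\varsigma_a'\Big)^n\le\exp\Big(\frac{n^2\lambda^4}{2ND}\Big)\le e^{c_1^4/2}.$$
For small $c_1$, every test of $A$ therefore errs with probability at least $1/4$. Averaging over the cells, the Bayes risk is at least a constant times
$$\lambda^4\asymp N_*^{-4s/d}=\frac Dn\Big(\frac{n^{1-4s/d}}D\Big)^{d/(4s+d)}.\qquad∎$$
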